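# The Logical Degree of Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A piecewise linear network with rational weights and $n$ inputs in $[0,1]$ is a linear combination of Łukasiewicz propositions. We ask how long these propositions must be. Let $h$ be the largest weight needed in an integer equation of a hyperplane along which the output bends. We prove that the optimal length lies between $h$ and $O(n\log n)\,h$, whatever the depth, size and slopes of the network, and that a factor $n$ cannot be avoided. We also find the exact length for two inputs, and describe completely the linear combinations of propositions in which no variable is repeated.

**Keywords.** Feedforward networks, Łukasiewicz logic, linear combinations, lattice polytopes, read-once propositions.

## 1 Introduction

Castro and Trillas [4] explained the output of a network as a linear combination of Łukasiewicz propositions, each modified by the squashing function. Such an explanation helps only if the individual propositions can be read. It is therefore natural to ask how short they can be made.

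Work on length has concentrated on representation by a single formula. For a neuron whose integer weights have absolute sum $W$, the classical recursion gives length at most $2^W-1$ [16]. With one input a quadratic bound is known [1]. Polynomial size can be reached with auxiliary variables and side conditions [13]. Linear combinations have been studied outside logic: every piecewise linear function is a combination of maxima of $n+1$ affine functions [15], and the least number of arguments is determined in [10]. Those results count the affine functions but do not minimize their coefficients. To our knowledge, the span of the propositions of bounded length has not been studied.

We first fix some notation. Inputs are taken to be already scaled into $I=[0,1]^n$. Propositions are built from $x_1,\dots,x_n,0,1$ by
$$a\oplus b=\min(1,a+b),\qquad a\otimes b=\max(0,a+b-1),\qquad a^c=1-a .$$
The *length* of a proposition is its number of occurrences of variables. Let $V_L$ be the real span of the truth functions of the propositions of length at most $L$. The *logical degree* $d(f)$ is the least $L$ with $f\in V_L$. In two-valued logic this definition gives the degree of $f$ as a polynomial.

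An *integer form* is a function $u=b+\sum w_ix_i$ with integer coefficients, and its *weight* is $\|u\|=\sum|w_i|$. The weight of a rational hyperplane is the least weight of an integer form defining it. A *PL function* is a continuous $f:I\to\mathbb R$ that is affine on each region cut out by finitely many rational hyperplanes. It is *integral* if its affine pieces are integer forms. A *fold* of $f$ is a hyperplane across part of which $\nabla f$ jumps, and $h(f)$ is the largest weight of a fold.

Our main result is that every non-affine PL function satisfies
$$h(f)\ \le\ d(f)\ \le\ 16(n+1)\lceil\log_2(n+2)\rceil\,h(f).\tag{I}$$
The number of pieces, their slopes and the denominators of their vertices do not appear. For every $n$ some function has $d(f)=n\,h(f)$, so the upper bound is optimal up to a factor $O(\log n)$. We also prove the following.

- a) For $n\le2$, and for networks with one hidden layer, there is an exact formula for $d(f)$.
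- b) For fixed $n$, the dimension of $V_L$ has order $L^{n(n+1)}$.
- c) If one decomposition must serve for all squashing functions, the optimal length lies between the Lipschitz constant and $2n+1$ times that constant. Both bounds are attained.
- d) The span of the propositions without repeated variables has a geometric characterization, an explicit basis, and dimension $1+\sum_{k=1}^n\binom nk2^{k-1}(k-1)!$.

Section 2 translates propositions into maxima of forms, and back, without increasing length. Section 3 proves (I). Section 4 contains the lower bounds and a)–c), Section 5 proves d), and Section 6 discusses what remains open.

## 2 Short propositions are linear combinations of short chains

Put $t_+=\max(0,t)$ and $\phi(t)=\min(1,t_+)$. As in the main theorems of [4], a *squashing function* will be a non-decreasing $\psi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

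**Definition.** We write $[g]=\sum c_j[g_j]$ if $\theta(g)=\sum c_j\theta(g_j)$ for every function $\theta:\mathbb R\to\mathbb R$.

The condition is pointwise, so $\theta$ may depend on $x$. In particular, such an identity is preserved if we replace all its entries by their negatives or positive parts, or add the same function to all of them.

**Lemma 1.** For $a,b\in[0,1]$ and real $s,t,t_i$,
$$[a+b]=[a\oplus b]+[1+(a\otimes b)]-[1],\tag1$$
$$[s_++t_+]=[(s+t_+)_+]+[(s_++t)_+]-[(s+t)_+],\tag2$$
$$\Big[\min_{i\in A}t_i\Big]=\sum_{\emptyset\ne S\subseteq A}(-1)^{\#S-1}\Big[\max_{i\in S}t_i\Big].\tag3$$

*Proof.* In (1) and (2), one positive term on the right equals the left side and the other cancels the negative term. For (1), distinguish whether $a+b\le1$. For (2), distinguish the signs of $s$ and $t$. In (3), sort the $t_i$ increasingly and group the sets by their last element. All groups but the first cancel. ■

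Identity (1) takes the place of Lemma 1 of [4]. Identity (2) is Baxter's identity from fluctuation theory [3].

**Definition.** An *expression* is built from variables and integers by sums, changes of sign and positive parts. Its *type* is the vector counting the occurrences of each variable. Types are compared coordinatewise, and the *length* is the sum of the entries.

An integer form is an expression of type $(|w_1|,\dots,|w_n|)$. A proposition is an expression with the same occurrences, since $a\oplus b=1-(1-a-b)_+$.

**Definition.** Given integer forms $u_0,\dots,u_m$, put $\ell_i=u_0+\dots+u_i$. The *chain* with *root* $u_0$ and *steps* $u_1,\dots,u_m$ is the expression
$$u_0+(u_1+(\cdots+(u_m)_+)_+)_+=\max(\ell_0,\dots,\ell_m).$$
We denote it by $C(u_1,\dots,u_m)$ when $u_0=0$. It is *reduced* if $\nabla u_1,\dots,\nabla u_m$ are linearly independent. Deleting some of the $\ell_i$ gives a *subchain*, whose type is no greater.

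The next lemma is the reduction of Wang and Sun [15], in the form we need.

**Lemma 2.** If $g$ is a chain, then $[g]$ is an integer combination of terms $[g']$, with $g'$ a reduced subchain.

*Proof.* Suppose that the $\nabla\ell_i$ are affinely dependent. Then there are disjoint nonempty sets $A,B$ such that a convex combination of the $\ell_i$, $i\in A$, differs by a constant from a convex combination of the $\ell_i$, $i\in B$. Name the sets so that the first combination is not the larger. Then $\min_{i\in A}\ell_i\le M$, where $M=\max_{i\notin A}\ell_i$. Applying $t\mapsto\max(M,t)$ to (3) gives
$$[M]=\sum_{\emptyset\ne S\subseteq A}(-1)^{\#S-1}\Big[\max\big(M,\max_{i\in S}\ell_i\big)\Big].$$
The term $S=A$ is $\pm[g]$ and the others are proper subchains. Conclude by induction. ■

**Theorem 1.** Let $g$ be an expression of type at most $\mathbf a$.

1. $[g]$ is an integer combination of terms $[k+P]$, where $k\in\mathbb Z$ and $P$ is a proposition of type at most $\mathbf a$.
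2. $[g]$ is an integer combination of terms $[g']$, where $g'$ is a reduced chain of type at most $\mathbf a$.

In particular, $V_L$ is spanned by the reduced chains of length at most $L$.

*Proof.* Both parts follow by induction on $g$. For part 1, sums are handled by (1). Also $-(k+P)=(-k-1)+P^c$, while $(k+P)_+$ is $k+P$ for $k\ge0$ and $0$ for $k<0$.

For part 2, Lemma 2 lets us ignore reducedness. The positive part of a chain is the chain $C(u_0,\dots,u_m)$. Its negative is handled by applying (3) to the $-\ell_i$.

For the sum of two chains, use induction on their total number of steps. If one has no steps, add it to the root of the other. Otherwise write them as $u_0+s_+$ and $v_0+t_+$, where $s,t$ are chains. Expand $[s_++t_+]$ by (2) and apply the induction hypothesis to $s+t_+$, $s_++t$ and $s+t$. Then take positive parts and add $u_0+v_0$. Every resulting type is at most the sum of the two original types. ■

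**Theorem 1 bis (neural networks version).** Suppose that a network computes $\sum_j\beta_j\psi(u_j)$, where the $u_j$ are integer forms of weight at most $W$. Then it computes a linear combination of functions $\psi(P)$, with every $P$ of length at most $W$.

*Proof.* Apply part 1 to each $u_j$. The function $\psi(k+P)$ is $\psi(0)$, $\psi(P)$ or $\psi(1)$, according as $k<0$, $k=0$ or $k>0$. ■

**Example.** For every squashing function,
$$\psi(x+y+z-1)=\psi((x\oplus y)\otimes z)+\psi((x\otimes y)\oplus z)-\psi(z).$$

## 3 Networks with light folds are linear combinations of short propositions

Let $E=\mathbb R^{n+1}$ be the space of real affine forms, with the seminorm $\|\cdot\|$. We use the correspondence between convex functions and polytopes that is standard in the study of ReLU networks [8]. For a polytope $Q\subset E$, put $g_Q(x)=\max_{\ell\in Q}\ell(x)$.

Fix an integer $h\ge1$. Let $U$ consist of the constants $\pm1$ and the integer forms with $1\le\|u\|\le h$ that vanish somewhere on $I$. This set is finite and symmetric, and it contains $x_i$ and $x_i-1$.

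**Lemma 3.** Let $f$ be an integral PL function whose folds have weight at most $h$. Then $f=g_Q-N\sum_{u\in U}u_+$ on $I$, where $N$ is an integer, $Q$ has integer vertices, and every edge of $Q$ is parallel to a member of $U$.

*Proof.* Put $\Phi(x)=(\phi(x_1),\dots,\phi(x_n))$. Let $G\subset\mathbb R^n$ be an open region of the arrangement of hyperplanes defined by $U$. On $G$, the map $\Phi$ replaces some variables by $0$ or $1$ and keeps the others. So for $u\in U$, the function $u\circ\Phi$ agrees on $G$ with an integer form $u'$ in the kept variables, with $\|u'\|\le h$.

If a nonconstant $u'$ vanished at $x\in G$, it would vanish at $\Phi(x)\in I$ and belong to $U$, which is impossible. Thus each $u$ has constant sign, possibly zero, on $\Phi(G)$. Hence $\Phi(G)$ lies in the closure of one region inside $I$, and $f\circ\Phi$ is an integer form on $G$.

Define a function on $\mathbb R^{n+1}$ to be $x_0f(\Phi(x/x_0))$ for $x_0>0$ and $0$ for $x_0\le0$. It is continuous because $f$ is bounded. It is linear, with integer coefficients, on each region of the arrangement of the homogenized forms $\tilde u=bx_0+\sum w_ix_i$.

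For large $N$, adding $N\sum\tilde u_+$ makes this function convex across every wall, and hence convex. The sum is the support function of the convex hull $Q$ of its linear pieces. Each edge of $Q$ is normal to a wall, so it is parallel to a member of $U$. Now put $x_0=1$. ■

Fix such a $Q$. For a face $F$, let $U_F$ be the set of members of $U$ parallel to $F$. These span the direction space of $F$. Let $F^{(k)}$ be the union of the faces of $F$ of dimension at most $k$.

We shall write $Q$ as a signed sum of lattice simplices whose vertices can be visited along a short path. To do so, we round the points of each face to lattice points in its affine hull. Rounding in dimension $m$ may create jumps of weight about $mh$, and one new jump in every dimension would give a quadratic bound. Our construction introduces a new jump only when the dimension doubles.

**Definition.** A *walk* is a right-continuous step function $\gamma:[0,1)\to\mathbb Z^{n+1}$. Its *variation* is the sum of the weights of its jumps. A *family* of walks depends continuously on its parameter in the ordinary $L^1$ topology, takes its values in one finite set, and has a bounded number of jumps.

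**Definition.** A *$(k,L,D)$-rounding* consists of a family of walks $\gamma_y$ and a continuous centre $z(y)\in E$, both defined for $y\in Q^{(k)}$, such that:

1. if $y$ lies in a face $F$, then $z(y)$ and all values of $\gamma_y$ lie in $\operatorname{aff}F$;
2. the variation of $\gamma_y$ is at most $L$;
3. $\|\gamma_y(s)-z(y)\|\le D$ for all $s$.

For $t\in\mathbb R^U$ put
$$\pi t=\sum_u t_uu,\qquad r_t(s)=\sum_u\lfloor t_u+s\rfloor u .$$
For bounded $t$, the walks $r_t$ form a family. If $t$ has at most $p$ nonzero coordinates, then $r_t$ has variation at most $ph$, and $\|r_t(s)-\pi t\|\le ph$.

We use two topological facts. First, a union of faces of a polytope that contains its $j$-skeleton is $(j-1)$-connected, by cellular approximation. Second, the join of two $(k-1)$-connected complexes is $2k$-connected [11]. Here $(-1)$-connected means nonempty. The use of several copies of a skeleton in place of a polytope is close in spirit to Dobbins's theorem [6].

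**Lemma 4.** Suppose that a $(k,L,D)$-rounding is given. Put $m=2k+1$ and $Y=\bigcup_{\dim F\le m}F^{(k)}\times F^{(k)}$. There is a continuous $t:Y\to\mathbb R^U$ such that $t(a,b)$ has at most $2m$ nonzero coordinates, is supported on $U_F$ whenever $a,b\in F$, and satisfies
$$\|z(a)+\pi t(a,b)-z(b)\|\le1 .$$

*Proof.* Put $\delta(a,b)=z(b)-z(a)$. Triangulate $Y$, refining its product cells, so finely that $\delta$ varies by at most $1$ on each simplex. For a simplex $\sigma$, let $F_\sigma$ be the smallest face with $\sigma\subset F_\sigma\times F_\sigma$. Let $B_\sigma$ be the convex hull of the values of $\delta$ at the vertices of $\sigma$. It lies in the direction space of $F_\sigma$. Hence, for $M$ large, all the polytopes
$$T_\sigma=\Big\{t\ge0:\ \operatorname{supp}t\subseteq U_{F_\sigma},\ \sum t_u\le M,\ \pi t\in B_\sigma\Big\}$$
are nonempty.

Let $Z_\sigma$ be the set of points of $T_\sigma$ with at most $2m$ nonzero coordinates. It is a union of faces. A point with $p$ nonzero coordinates can be moved in a space of dimension at least $p-m-1$ while its support, $\pi t$ and $\sum t_u$ stay fixed. So points in faces of dimension at most $m-1$ have $p\le2m$, and $Z_\sigma$ is $(m-2)$-connected.

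The sets $Z_\sigma$ increase with $\sigma$, and $\dim Y\le m-1$. We can therefore define $t$ simplex by simplex, in order of dimension, with $t(\sigma)\subset Z_\sigma$. This map has the three required properties. ■

**Lemma 5.** If a $(k,L,D)$-rounding exists and $m=2k+1$, then an $(m,L',D')$-rounding exists with
$$L'=2L+2D+4mh+1,\qquad D'=D+2mh+1 .$$

*Proof.* For $(a,b)\in Y$ and $\tau\in[0,2]$, write $t=t(a,b)$ and define a walk and a centre as follows.

- For $\tau\le1$, the walk is $\gamma_a+r_{\tau t}$ and the centre is $z(a)+\tau\pi t$.
- For $\tau\ge1$, the walk equals $\gamma_b$ on $[0,\tau-1)$ and $\gamma_a+r_t$ on $[\tau-1,1)$. The centre is $(2-\tau)(z(a)+\pi t)+(\tau-1)z(b)$.

The definitions agree at $\tau=1$ and give a family. Every value is within $D'$ of the centre. The jump at $s=\tau-1$ has weight at most $2D+2mh+1$, and the other jumps contribute at most $2L+2mh$. If $a,b\in F$, then the values and the centre lie in $\operatorname{aff}F$.

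At $\tau=0$ the construction depends only on $a$, and at $\tau=2$ only on $b$. It is therefore defined on the union of joins
$$X=\bigcup_{\dim F\le m}F^{(k)}*F^{(k)} .$$
Each of these joins is $(m-1)$-connected. Working face by face, we obtain a continuous map $Q^{(m)}\to X$ that sends each $F$ into $F^{(k)}*F^{(k)}$. Composing with it gives the rounding. ■

Call a simplex with integer vertices *$L$-short* if its vertices can be ordered as $\ell_0,\dots,\ell_j$ with $\sum\|\ell_i-\ell_{i-1}\|\le L$. Its faces are then $L$-short too.

**Lemma 6.** If a $(k,L,D)$-rounding exists with $k\ge\dim Q$, then the indicator $1_Q$ is an integer combination of indicators of $L$-short simplices.

*Proof.* We prove this for every face $F$, by induction on $m=\dim F$. The case $m=0$ is clear.

Let $K$ be the space of walks of variation at most $L$, with values in a fixed finite subset of $\operatorname{aff}F$ and with a fixed bound on the number of jumps. Choose these so that $K$ contains all $\gamma_y$, $y\in F$. Then $K$ is a finite CW complex. An open $j$-cell consists of the walks with given successive values $\ell_0,\dots,\ell_j$, consecutive values being different. Its barycentric coordinates are the lengths of the intervals of constancy. Passing to the boundary deletes values and does not increase the variation.

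Let $K'$ be the subcomplex of walks whose values lie in the affine hull of a single facet of $F$. Let $H$ be the union of these affine hulls. With $\mu(\gamma)=\int_0^1\gamma$, we have maps of pairs
$$(F,\partial F)\xrightarrow{\ \gamma\ }(K,K')\xrightarrow{\ \mu\ }(\operatorname{aff}F,H).$$
The composite sends each facet into its own affine hull. So it is linearly homotopic to the inclusion, as a map of pairs.

Represent the image of the fundamental class in $H_m(K,K')$ by a cellular chain $\sum c_ee$. The map $\mu$ is affine on each cell $e$, and sends its closure onto the convex hull $S_e$ of its values. Taking the degree at a point $y$ gives
$$1_F(y)=\sum\pm c_e\,1_{S_e}(y)\tag4$$
outside finitely many hyperplanes of $\operatorname{aff}F$. The sum is over the cells with $\dim S_e=m$, and these $S_e$ are $L$-short simplices.

To make (4) exact we pass to half-open polytopes, as in [9]. Choose a direction $\xi$ in $\operatorname{aff}F$ parallel to none of the exceptional hyperplanes. Evaluate (4) at $y+\varepsilon\xi$ and let $\varepsilon\downarrow0$. The result holds for every $y$, with each polytope deprived of the facets through which $\xi$ points outwards. By inclusion–exclusion, this changes each indicator by an integer combination of indicators of proper faces. The induction hypothesis handles the proper faces of $F$. ■

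**Theorem 2.** Every non-affine PL function satisfies (I). If $f$ is integral, the upper bound is achieved with integer coefficients.

*Proof.* By Theorem 1, each fold of $f$ is a fold of a chain of length at most $d(f)$. It therefore has an equation $\ell_j-\ell_i=0$ of weight at most $d(f)$. This proves the lower bound.

For the upper bound, put $h=h(f)$. Consider the continuous functions on $I$ that are affine on every region of the arrangement of $U$. The coefficients of their pieces are subject only to rational linear equations, so this space is spanned by integral functions. We may thus assume that $f$ is integral, and apply Lemma 3.

Constant walks at the vertices of $Q$ give a $(0,0,0)$-rounding. By Lemma 5 and induction, for every $j$ there is a rounding with
$$k=2^j-1,\qquad L=8j\,2^jh,\qquad D=2^{j+2}h .$$
Indeed, $m=2^{j+1}-1$ gives $D'\le2^{j+3}h$ and $L'\le2L+2^{j+4}h$. Take $j=\lceil\log_2(n+2)\rceil$. Then $k\ge n+1$ and $2^j\le2(n+1)$, so $L$ is at most the right side of (I).

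Lemma 6 gives $1_Q=\sum c_i1_{S_i}$, with integers $c_i$ and $L$-short simplices $S_i$. The Euler characteristic is a linear functional on the span of indicators of polytopes, equal to $1$ on each nonempty polytope [2, Ch. I]. Apply it after intersecting with $\{\ell:\ell(x)\ge t\}$. This gives
$$1_{\{g_Q(x)\ge t\}}=\sum c_i1_{\{g_{S_i}(x)\ge t\}}\quad\text{for all }t,$$
and hence $g_Q=\sum c_ig_{S_i}$.

Each $g_{S_i}$ is an integer form plus a chain $C(u_1,\dots,u_m)$ of length at most $L$. An integer form is an integer combination of $1,x_1,\dots,x_n$. Each $u_+$, $u\in U$, is a chain of length at most $h$. Theorem 1 completes the proof. ■

**Theorem 2 bis (neural networks version).** Consider a network of any depth, with ramp or ReLU hidden units, rational hidden weights and biases, and a linear output. If its output on $I$ folds only along hyperplanes of weight at most $h$, where $h\ge1$, then it is a linear combination of propositions of length at most $16(n+1)\lceil\log_2(n+2)\rceil h$.

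**Example.** For $h\ge3$, the neuron
$$\phi\big((h-1)(hx-1)\big)=(h-1)(hx-1)_+-h\big((h-1)x-1\big)_+$$
has degree $h$. A single proposition for it has length at least its slope, which is $h(h-1)$.

## 4 Corners force long propositions

For finer information we use the iterated jumps and critical flags of Koutschan, Ponomarchuk and Schicho [10].

**Definition.** Let $\Omega=(0,1)^n$. A *flat* is an affine subspace meeting $\Omega$. A *flag* is a sequence of flats $A_1\supset\dots\supset A_m$, with $A_i$ of codimension $i$. Put $A_0=\mathbb R^n$ and choose a positive side of each $A_i$ in $A_{i-1}$. For a piecewise constant function on $A_{i-1}\cap\Omega$, let $\Delta_{A_i}$ denote its jump across $A_i$, defined almost everywhere on $A_i\cap\Omega$. The flag is *critical* for $f$ if
$$J_f(A_1,\dots,A_m)=\Delta_{A_m}\cdots\Delta_{A_1}\nabla f$$
is not almost everywhere zero. Its members are then *corners* of $f$.

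There are finitely many critical flags, and $J_f$ is linear in $f$. Its values are normal to $A_1$, because $f$ is continuous. If $f$ has no corner of codimension $m+1$, then each $J_f(A_1,\dots,A_m)$ is constant. If it has no corner at all, it is affine.

If all members of a flag except $A_i$, $i<m$, are fixed, then
$$\sum_{A_i}\pm J_f(A_1,\dots,A_m)=0.\tag5$$
To see this, travel along a small circle in $A_{i-1}$ around a generic point of $A_{i+1}$. The increments of a piecewise constant function add up to zero, and the two crossings of $A_i$ contribute $\pm\Delta_{A_{i+1}}\Delta_{A_i}$. Then apply the remaining jumps.

**Lemma 7.** For a reduced chain $\max(\ell_0,\dots,\ell_m)$, let $A_S$ be the set where the $\ell_j$, $j\in S$, agree. Every critical flag has the form $(A_{S_1},\dots,A_{S_k})$, with $S_1\subset\dots\subset S_k$ and $\#S_i=i+1$. If $A_{\{0,\dots,m\}}$ meets $\Omega$, all these flags are critical.

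Moreover, $A_{S_k}$ is defined by $k$ sums of consecutive steps, with no step used twice.

*Proof.* Let $S_1=\{p,q\}$. By induction on $i$, the $i$-th jump is $\pm\nabla(\ell_p-\ell_q)$ times the indicator of the part of $A_{S_i}$ where the forms indexed by $S_i$ attain the maximum. By independence, this polyhedron has one facet for each index outside $S_i$, and every facet contains $A_{\{0,\dots,m\}}$. This gives the first two assertions. For the last, take the differences of the $\ell_j$ at consecutive elements of $S_k$. ■

By Theorem 1, a corner of codimension $k$ of a function in $V_L$ is thus defined by $k$ integer forms of total weight at most $L$.

**Example.** Let $f_n=\max(1-x_1,x_1,x_2,\dots,x_n)$. Its folds have weight $2$, and the centre of the cube is a corner. A nonzero integer form vanishing there has weight at least $2$, so $d(f_n)\ge2n$. Since
$$f_n=1-x_1+C(2x_1-1,\,x_2-x_1,\dots,x_n-x_{n-1}),$$
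we obtain $d(f_n)=2n=n\,h(f_n)$.

**Definition.** The *cost* of a flag $(A_1)$ is the weight of $A_1$. The cost of $(A_1,A_2)$ is the least value of $\|u\|+\|v\|$, where the integer forms $u,v$ define $A_2$ and one of $u$, $v$, $u+v$ defines $A_1$.

**Theorem 3.** Let $f$ be a non-affine PL function with no corner of codimension $3$. Then $d(f)$ is the largest cost of a critical flag. In particular, $d(f)=h(f)$ if $n=1$ or if $f$ is computed with one hidden layer of ramp or ReLU units. For $n=2$ we have $d(f)\le2h(f)$, and the factor $2$ is optimal.

*Proof.* Let $L$ be the largest cost. Theorem 1 and Lemma 7 give $d(f)\ge L$.

Fix a corner $A$ of codimension $2$. The integer forms vanishing on $A$ make up a lattice $\Lambda$ of rank $2$. For a real form $u\ne0$ vanishing on $A$, let $\langle u\rangle$ be the family, indexed by the hyperplanes through $A$, with entry $\nabla u$ at $\{u=0\}$ and zero elsewhere. Put $\langle0\rangle=0$.

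Choose sides so that all signs in (5) are positive. The jumps of $f$ at $A$ then form a family $\sum\langle v_j\rangle$ with $\sum v_j=0$. For independent $u,v\in\Lambda$, those of $C(u,v)$ form the family
$$\pm\big(\langle u\rangle+\langle v\rangle-\langle u+v\rangle\big).$$
This expression is zero for dependent $u,v$. Let $T$ be the span of these families over $\|u\|+\|v\|\le L$.

Take a nonzero $e_1\in\Lambda$ of least weight, and complete it to a basis with $e_2$ of least possible weight. Call $u=ae_1+be_2$ *good* if $\langle u\rangle\equiv a\langle e_1\rangle+b\langle e_2\rangle$ modulo $T$. Real multiples of good forms are good. If $u,v\in\Lambda$ satisfy $\|u\|+\|v\|\le L$ and two of $u,v,u+v$ are good, so is the third.

We claim that every $u\in\Lambda$ with $\|u\|+\|e_1\|\le L$ is good. We may assume $b\ge0$, and we use induction on $b$. The case $b=0$ is clear. For $b=1$, go from $e_2$ to $u$ in steps $\pm e_1$. By convexity the intermediate forms have weight at most $\|u\|$, so each is good in turn. For $b\ge2$, choose $u'\in e_2+\mathbb Ze_1$ within $\|e_1\|/2$ of $u/b$, and put $u''=u-u'$. Then
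$$\|u'\|+\|u''\|\le\|u\|+\|e_1\|\le L .$$
Both forms have weight at least $\|e_1\|$, so both satisfy the induction hypothesis. The claim follows.

By the definition of cost, each nonzero $v_j$ is a multiple of $u$, $v$ or $u+v$, for some independent $u,v\in\Lambda$ with $\|u\|+\|v\|\le L$. These three forms are good. Hence $\sum\langle v_j\rangle\in T$.

We can therefore remove the corner $A$ by subtracting multiples of chains $C(u,v)\in V_L$. This creates no other corner of codimension $2$, and no fold of weight above $L$. Once all these corners are removed, the jump across each fold $\{u=0\}$ is constant, and we remove it with a multiple of $u_+$. The remainder is affine, so $f\in V_L$.

With one input or one hidden layer there are no corners of codimension $2$. In general, (5) shows that such a corner lies on at least two folds, so every cost is at most $2h(f)$. The function $f_2$ attains this bound. ■

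**Corollary 1.** For fixed $n$, the ratio $\dim V_L/L^{n(n+1)}$, $L\ge1$, lies between two positive constants.

*Proof.* Only $O(L^{n+1})$ hyperplanes of weight at most $L$ meet $I$. They cut it into $O(L^{n(n+1)})$ regions, on each of which every member of $V_L$ is affine. This gives the upper bound.

Suppose that a point $p\in\Omega$ is defined by integer forms $u_1,\dots,u_n$ of total weight at most $L$. Then $p$ is the only corner of dimension $0$ of $C(u_1,\dots,u_n)$. Chains belonging to different points are therefore independent, and it suffices to count such points. For $n=1$ they are the fractions with denominator at most $L$.

Let $n\ge2$ and let $R$ be a large integer. At least $cR^{n(n+1)}$ points $p\in\Omega$ have least common denominator $q\le R^n$, where $c=c(n)>0$. For such a point, the lattice $\{w\in\mathbb Z^n:w\cdot p\in\mathbb Z\}$ has index $q$. The congruence $w\cdot a\equiv0\pmod q$ has $q^{n-1}k$ solutions, where $k=\gcd(w,q)$. So the number of points whose lattice contains a nonzero vector of weight at most $\varepsilon R$ is at most
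$$\sum_{k\ge1}R^{n(n-1)}k\cdot\frac{R^n}{k}\cdot\Big(\frac{3\varepsilon R}{k}\Big)^n\le2(3\varepsilon)^nR^{n(n+1)} .$$
For small $\varepsilon=\varepsilon(n)$, at least half of the points remain. Minkowski's second theorem bounds the product of the successive minima of their lattices by $n!\,q$. Each of these lattices thus has $n$ independent vectors of weight at most $n!\,\varepsilon^{1-n}R$. Take $R$ to be a small constant multiple of $L$. ■

We now return to the modifiers $\psi$ of [4]. For the truth function $f$ of a proposition, let $d^*(f)$ be the least $L$ for which there is one identity $\psi(f)=\sum\beta_j\psi(P_j)$, with all $P_j$ of length at most $L$, valid for every squashing function. Let $\operatorname{lip}f$ be the largest weight of a piece of $f$, that is, its Lipschitz constant for the maximum norm.

**Theorem 4.** $\operatorname{lip}f\le d^*(f)\le(2n+1)\operatorname{lip}f$, and for every $n$ both bounds are attained by nonconstant functions.

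*Proof.* A PL function on a convex set is a minimum of maxima of its own pieces [12]. By (3) and Lemma 2, $[f]$ is a combination of terms $[g]$, where $g$ is a maximum of at most $n+1$ pieces. Such a $g$ is a chain of length at most $(2n+1)\operatorname{lip}f$. The upper bound follows as in Theorem 1 bis.

Conversely, take an identity with lengths at most $L$. Using $\psi=1_{[t,\infty)}$ for $0<t\le1$, and adding a multiple of the proposition $0$, we obtain $[f]=\sum\beta_j[P_j]$. By Theorem 1, $[f]=\sum c_j[g_j]$ with reduced chains $g_j$ of length at most $L$. At each point $f$ equals some $g_j$. So every piece of $f$ is a piece of some $g_j$, and $\operatorname{lip}f\le L$. Equality holds for $f=x_1$.

Finally take $f=f_n$, for which $\operatorname{lip}f=1$. All chains take values in $\frac12\mathbb Z$ at the centre $p$ of the cube. Apply $\theta(t)=t\,1_{(1/4,3/4)}(t)$. Near $p$ this gives $f_n=\sum c_jg_j$, summed over the chains with $g_j(p)=\frac12$. One of these has the corner $p$. It has $n$ steps vanishing at $p$, each of weight at least $2$. Its root takes the value $\frac12$ at $p$, and so has weight at least $1$. Hence $L\ge2n+1$. ■

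## 5 Linear combinations of read-once propositions are recognized by their corners

**Definition.** A proposition is *read-once* if no variable occurs in it twice. Let $R_n$ be the span of these propositions. A *unit form* is a nonconstant integer form with all $w_i\in\{0,\pm1\}$. A flat is *separated* if it is defined by unit forms in pairwise disjoint sets of variables.

Fix a separated flat $A$ with defining forms $y_1,\dots,y_m$. They are unique up to order and sign. Normalize $y_1$ to contain the first variable that occurs in any of them, with coefficient $+1$. The *basic chains* of $A$ are the $2^{m-1}(m-1)!$ chains $C(u_1,\dots,u_m)$ in which $u_1=y_1$ and $(u_2,\dots,u_m)$ is a signed permutation of $(y_2,\dots,y_m)$.

For a flag ending in $A$, let $W_i$ be the space of real forms vanishing on $A_i$. Use $y_1,\dots,y_m$ to identify $W_m$ with $\mathbb R^m$. If $A_i$ is separated, then $W_i$ has a basis of $\{0,\pm1\}$-vectors with disjoint supports. We call them its *blocks*.

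**Lemma 8.** Let $f$ range over the PL functions whose corners are all separated and have codimension at most $m$. Their families of jumps on the flags ending in $A$ form a space of dimension at most $2^{m-1}(m-1)!$.

*Proof.* We begin with the sorting argument of the Solomon–Tits theorem [14]. Fix an order of the $m$ coordinates. The *leaders* of a subspace are the positions of the first nonzero entries of its nonzero vectors. Let $p_i$ be the leader of $W_i$ that is not a leader of $W_{i-1}$.

Suppose that a critical flag has $p_i>p_{i+1}$. Let $Z$ be the space of vectors in $W_{i+1}$ that vanish before position $p_i$. Counting leaders shows that $W_i=W_{i-1}+Z$. So $W_i$ is the only intermediate space with new leader $p_i$. By (5), another critical flag differs from ours only in its $i$-th member, and in that flag $p_i$ and $p_{i+1}$ are interchanged. Repeating this, we can arrange $p_2<\dots<p_m$ without changing $W_1$.

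Suppose now that some flag ending in $A$ is critical. Choose one in which the block $a$ of $W_1$ has the largest possible support. We claim that this support is full. If it omits $j$, order the coordinates with $j$ first and sort the flag. Then $p_2=j$, so the blocks of $W_2$ are $a$ and a block $b$ containing $j$. The only lines in $W_2$ that correspond to separated hyperplanes are spanned by $a$, $b$ and $a\pm b$. By maximality, the last two give no jump. Then (5) says that a nonzero multiple of $\nabla a$ is a multiple of $\nabla b$, which is false.

Sorting in the natural order now gives a critical flag with $W_1$ of full support and $p_i=i$ for all $i$. In such a flag, $W_{i-1}$ arises from $W_i$ by joining the block with leader $i$ to one of the other $i-1$ blocks, with one of two signs. So there are $2^{m-1}(m-1)!$ such flags. On each of them the jump is determined by one real number, and we have shown that all the jumps vanish if these numbers do. ■

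**Lemma 9.** The families of jumps of the basic chains of $A$, on the flags ending in $A$, are linearly independent.

*Proof.* For $C(u_1,\dots,u_m)$, take the flag given by $S_i=\{0,m-i+1,\dots,m\}$. It is critical by Lemma 7. The block of $W_i$ containing $y_1$ is $u_1+\dots+u_{m-i+1}$.

Suppose that this flag is also critical for the basic chain $C(u'_1,\dots,u'_m)$. By Lemma 7, that block is, up to sign, a sum of consecutive $u'_j$. It contains $u'_1$ with coefficient $+1$, so it equals $u'_1+\dots+u'_{m-i+1}$. As this holds for every $i$, the chains coincide. Thus each basic chain has a critical flag that it shares with no other. ■

**Theorem 5.** A PL function belongs to $R_n$ if and only if all its corners are separated. The functions $1,x_1,\dots,x_n$ and the basic chains of all separated flats form a basis of $R_n$, and
$$\dim R_n=1+\sum_{k=1}^n\binom nk2^{k-1}(k-1)! .$$

*Proof.* By Theorem 1, $R_n$ is spanned by the reduced chains of type at most $(1,\dots,1)$. These include the basic chains, and their corners are separated by Lemma 7.

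Conversely, let all corners of $f$ be separated, and let $A$ be one of largest codimension $m$. By Lemmas 8 and 9, some combination of the basic chains of $A$ has the same jumps at $A$ as $f$. Subtracting it removes $A$ and creates only separated corners of smaller codimension. After finitely many steps we reach an affine function. Independence follows from Lemma 9, applied to a flat of largest codimension occurring in a supposed relation.

It remains to count the basic chains that use a given set of $k$ variables. There are $2^{k-1}$ choices of signs. A partition of the set into parts of sizes $s_1,\dots,s_m$ can be ordered in $(m-1)!$ ways, since the first part is prescribed. The form on a part of size $s$ has $s-1$ constant terms for which it vanishes somewhere in $\Omega$. Put
$$B(z)=\sum_{s\ge1}(s-1)\frac{z^s}{s!}=1-(1-z)e^z .$$
Apart from the signs, the exponential generating function is
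$$\sum_{m\ge1}\frac{B(z)^m}{m}=-z-\log(1-z)=\sum_{k\ge2}(k-1)!\,\frac{z^k}{k!}.$$
The constant and the variables supply the remaining $1+n$ terms. ■

The first dimensions are $2,5,18,97,730$. Related counts occur outside logic. The number in Lemma 8 is the beta invariant of the arrangement of type $B_m$, as the sheaf homology computations of [7] suggest, and the basis is analogous to that of the valuative group of matroids [5].

## 6 Discussion and Concluding Remarks

Keeping the linear combination of [4] gives networks a notion of logical complexity that can be read from their geometry. The folds determine it within a factor $O(n\log n)$. The critical flags determine it exactly for two inputs, and they also decide whether a variable ever has to be repeated. Corollary 1 gives a reduction of the kind proposed in [4]: for fixed $n$, any combination of propositions of length at most $L$ can be rewritten with $O(L^{n(n+1)})$ of them.

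Some questions remain. For $n\ge3$ we have not determined the best constant in (I). It is at least $n$ and at most $O(n\log n)$, and we do not know whether the logarithm is necessary. Nor do we know whether Theorem 3 extends to longer flags. Finally, we have minimized the length of the propositions, with no bound on the size of the coefficients. How the two trade against each other when $n$ is large is still to be studied.
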